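\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\EN}{\mathcal E_N}
\newcommand{\Diff}{\mathcal D}
\newcommand{\Class}{\mathfrak D(\phi,\gamma)}
\newcommand{\Nmax}{\overline N}
\newcommand{\Tmax}{\overline T}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sel}{sel}

\begin{document}

\title{Robust exact first-order differentiators with optimal recovery from impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact differentiators rely on a bound $L$ for the signal's second derivative. An impact, i.e., a jump of size $J$ in the first derivative, violates this bound, and the differentiator has to converge again. Consider all causal differentiators with $\gamma$-Lipschitz output, $\gamma>L$, whose error without impacts is ultimately at most $C\sqrt{NL}$ for every noise amplitude $N$. We show that their least worst-case recovery time in the absence of noise is $\max\{J/(\gamma-L),\,2J/((C^2-8)L)\}$. The optimal accuracy $C=2\sqrt2$ thus rules out a finite recovery time. More generally, for given accuracy and Lipschitz constant, we construct one differentiator that has the least noise-free worst-case error at every instant of every violation of the bound, and that is robust to noise. A sample-based version is given. For the highest derivative at any differentiation order, the least recovery time is determined up to constant factors when the accuracy is close to optimal for all noise amplitudes.
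\end{abstract}

\section{Introduction}

Real-time differentiation of a noisy signal is a basic task in observation and control. A common assumption is that the second derivative of the signal is bounded by a known constant $L$, while the noise has an unknown amplitude $N$. A differentiator that is \emph{exact}, i.e., has zero error in the absence of noise, cannot guarantee an error below $2\sqrt{2NL}$~\cite{SH23}.

The super-twisting differentiator~\cite{Lev98} is exact and has a Lipschitz-continuous output, but it does not reach this bound, and gains that improve its accuracy slow it down~\cite{See23}. Its variants in~\cite{CMF11,SHH21} converge in fixed time. The adaptive finite difference in~\cite{SH23} attains $2\sqrt{2NL}$ and converges immediately. Aldana-L\'opez, Seeber, Haimovich, and G\'omez-Guti\'errez~\cite{ASHG} filter its output to make it Lipschitz with any constant $\gamma>L$, which affects the convergence speed but not the accuracy. Optimal exact differentiators were recently shown to exist for every differentiation order~\cite{SH26}. Speed and accuracy thus no longer appear to be in conflict.

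These convergence results for optimal differentiators concern the start-up. In operation, a differentiator must also converge after the bound $L$ has been violated. A simulation in~\cite{ASHG} shows such an event: the derivative jumps, as in a mechanical impact, and the estimate returns after a transient. How short can this transient be for a given accuracy and Lipschitz constant? We are not aware of earlier work on this question.

This paper answers it for first-order differentiators. If the error bound $C\sqrt{NL}$ is required for all $N$, the least worst-case time to regain exactness after a jump of size $J$ is
\begin{equation}\label{eq:law}
\max\left\{\frac{J}{\gamma-L},\ \frac{2J}{(C^2-8)L}\right\}.
\end{equation}
Hence, every causal differentiator faces a trade-off between speed and accuracy. If the optimal bound is required only for $N<\Nmax$, the second term becomes $\sqrt{2\Nmax/L}$, however small the impact. The super-twisting differentiator needs at least twice the time that its accuracy would permit.

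Formula \eqref{eq:law} follows from a more general result. For each accuracy requirement and each $\gamma$, a single explicit differentiator minimizes the noise-free worst-case error simultaneously for all violations of the bound $L$ and at all times. There is thus no trade-off between small and large impacts, or between impacts and sustained excess acceleration. We also give a sample-based implementation, and show that the recovery time is inversely proportional to the excess over the optimal accuracy at every order, up to constant factors and for small excess.

Several tools are borrowed. The output filter and its discretization are those of~\cite{ASHG}. Our lower bounds compare two signals that explain the same measurement, as in~\cite{Lev98,SH23}; the resulting quantity is a between-class modulus of continuity in the sense of~\cite{CL04}. Our selection rule is a form of Lepskii's method~\cite{Lep90} and of the intersection of confidence intervals~\cite{GN97}. Such rules were used in~\cite{LP06} to obtain order-optimal step sizes for finite differences.

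Section~\ref{sec:prel} states the problem. Sections~\ref{sec:cont} and~\ref{sec:samp} treat continuous time and sampled measurements, and Section~\ref{sec:high} treats higher orders. Section~\ref{sec:comp} compares the results with existing differentiators, and Section~\ref{sec:concl} concludes. Proofs are given in the Appendix.

\textbf{Notation:} $[x]_+=\max\{x,0\}$, and $V(t^-)$ is the left limit of $V$ at $t$. The function $\sat_c$ clips its argument to $[-c,c]$. For $J>0$, we set $J/0=\infty$ and $J/\infty=0$.

\section{Preliminaries}\label{sec:prel}

\subsection{Performance measures for differentiators}

Fix $L>0$. Let $\F_L^R$ be the set of functions $f:\RR_{\ge0}\to\RR$ with $L$-Lipschitz derivative and $|f(0)|,|\dot f(0)|\le R$. Let $\EN$ be the set of all functions $\eta$, measurable or not, with $|\eta(t)|\le N$ for all $t\ge0$. A \emph{differentiator} $\Diff$ maps each locally bounded input $u$ to a real-valued output $y=\Diff u$ causally: $y(t)$ depends only on $u$ on $[0,t]$.

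\begin{definition}[Accuracy]\label{def:acc}
Let $\Nmax\in(0,\infty]$, and let $\phi:[0,\Nmax)\to\RR$ be continuous with $\phi(0)=0$ and $\phi(N)\ge2\sqrt{2NL}$. A differentiator has \emph{accuracy} $\phi$ if for all $R\ge0$ and $N\in[0,\Nmax)$ there is a finite $\hat{\mathcal T}(R,N)$ such that
\[
\big|[\Diff(f+\eta)](t)-\dot f(t)\big|\le\phi(N)
\]
for all $f\in\F_L^R$, $\eta\in\EN$, and $t>\hat{\mathcal T}(R,N)$. For $\gamma\in(L,\infty]$, the class $\Class$ consists of those differentiators with accuracy $\phi$ whose outputs are $\gamma$-Lipschitz from some fixed time on. For $\gamma=\infty$, no continuity is required.
\end{definition}

The differentiator in~\cite{ASHG} belongs to $\Class$ with $\phi(N)=2\sqrt{2NL}$.

\subsection{Overloads and impacts}

An \emph{overload} is a nondecreasing, right-continuous function $V:\RR\to\RR$ that vanishes on $(-\infty,0)$. It describes the accumulated acceleration in excess of $L$. For an onset time $\theta>0$, let $\F_{L,V}^{R,\theta}$ be the set of functions $f(t)=f(0)+\int_0^t\dot f$ with $|f(0)|,|\dot f(0)|\le R$ and
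\begin{equation}\label{eq:class}
|\dot f(b)-\dot f(a)|\le L(b-a)+V(b-\theta)-V(a-\theta)
\end{equation}
for $0\le a\le b$. Here $\dot f$ is the right derivative. An \emph{impact} of size $J>0$ is the overload with $V(\tau)=J$ for $\tau\ge0$.

\begin{definition}[Transient error and recovery time]\label{def:W}
The worst-case error of $\Diff$ at time $\tau$ after the onset of $V$ is
\[
W_N^V(\tau)=\sup_{R\ge0}\limsup_{\theta\to\infty}\sup_{f,\eta}\big|[\Diff(f+\eta)-\dot f](\theta+\tau)\big|,
\]
where $f\in\F_{L,V}^{R,\theta}$ and $\eta\in\EN$. The \emph{recovery time} from an impact $V$ is the infimum of all $T\ge0$ such that $W_0^V(\tau)=0$ for all $\tau>T$.
\end{definition}

The limit in $\theta$ separates recovery from start-up.

\subsection{Problem statement}

Given $L$, $\phi$, and $\gamma$, find a differentiator in $\Class$ that, without knowing $N$, $V$, or $\theta$,
\begin{enumerate}[i)]
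\item has the least $W_0^V(\tau)$ in $\Class$ for all $V$ and $\tau$;
\item satisfies $W_N^V(\tau)\to W_0^V(\tau)$ as $N\to0$;
\end{enumerate}
and determine its recovery time.

\section{Continuous-time design}\label{sec:cont}

\subsection{A lower bound for all differentiators}

For an overload $V$, define
\begin{align}
m_\tau(T)&=\frac1T\int_0^T\big(V(\tau)-V(\tau-s)\big)\,ds,\\
\omega_\tau(M)&=\inf_{T>0}\Big(\frac{2M}{T}+LT+m_\tau(T)\Big),\label{eq:omega}\\
B_N(\tau)&=\sup_{0\le M<\Nmax}\big(\omega_\tau(N+M)-\phi(M)\big),
\end{align}
and write $E=B_0$. The function $m_\tau$ is continuous, nondecreasing, and at most $V(\tau)$. Consequently,
\begin{equation}\label{eq:Ebounds}
m_\tau(0^+)=V(\tau)-V(\tau^-)\le E(\tau)\le V(\tau).
\end{equation}
The Lipschitz constraint enters through the operator
\[
\Gamma H(\tau)=\sup_{s\le\tau}\big(H(s)+V(\tau)-V(s)-(\gamma-L)(\tau-s)\big),
\]
with $\Gamma H=H$ for $\gamma=\infty$. It is monotone and commutes with taking maxima and adding constants.

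\begin{proposition}\label{prop:lower}
Every $\Diff\in\Class$ satisfies $W_N^V\ge\Gamma B_N$ for all overloads $V$ and all $N\ge0$. In particular, $W_0^V\ge\Gamma E$.
\end{proposition}

The mechanism is as follows. A clean signal that has accelerated for some time could also be a decelerating signal with large noise. The accuracy requirement for this second reading bounds the output from above. If that bound is nearly tight when an impact arrives, the output cannot follow. At start-up there is no such history.

\subsection{Differentiator with optimal recovery}

For a nonempty index set $I\subset\RR_{>0}$ and $a_S,b_S\in[-\infty,\infty]$, $S\in I$, let
\begin{equation}\label{eq:sel}
\sel_I(a,b)=\inf_{S\in I}\max\Big\{b_S,\ \sup_{T\in I,\,T\ge S}a_T\Big\}.
\end{equation}
Denote the backward differences at time $t$ by $d_T=(u(t)-u(t-T))/T$. Let $\Tmax=\sqrt{2\Nmax/L}$ and $I=(0,t]\cap(0,\Tmax)$, and set
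\begin{subequations}\label{eq:ab}
\begin{align}
a_S&=\inf_{0<T\le S}\Big(d_T+\frac{LS^2}{T}+\frac{LT}{2}\Big)-\phi\Big(\frac{LS^2}{2}\Big),\\
b_S&=\sup_{0<T\le S}\Big(d_T-\frac{LS^2}{T}-\frac{LT}{2}\Big)+\phi\Big(\frac{LS^2}{2}\Big).
\end{align}
\end{subequations}
Without overload, any output in $[a_S,b_S]$ meets the requirement for the noise amplitude $LS^2/2$. When these intervals conflict, \eqref{eq:sel} gives priority to the larger amplitudes.

Let $z(t)=\sel_I(a,b)$, with $z(t)=0$ if $t=0$ or if this value is infinite. For $\gamma=\infty$, the output is $y=z$. Otherwise, following~\cite{ASHG}, it is the Filippov solution of
\begin{equation}\label{eq:filter}
\dot y=-\gamma\sign\big(y-\bar z(t)\big),\qquad y(0)=0,
\end{equation}
where $\bar z(t)=\limsup_{s\to t^-}z(s)\in[-\infty,\infty]$. The function $\bar z$ is Borel measurable, since the supremum of $z$ over $(t-\varepsilon,t)$ is lower semicontinuous in $t$. The right-hand side of \eqref{eq:filter} is bounded and nonincreasing in $y$. Hence, the solution exists, is unique, and depends causally on $u$.

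\begin{theorem}\label{thm:main}
Let $\phi$ and $\gamma$ be as in Definition~\ref{def:acc}. The differentiator \eqref{eq:sel}--\eqref{eq:filter} has the following properties:
\begin{enumerate}[a)]
\item It belongs to $\Class$, with
\[
\hat{\mathcal T}(R,N)=2\sqrt{2N/L}+R/(\gamma-L).
\]
\item For every overload $V$, it satisfies $W_0^V=\Gamma E$. No differentiator in $\Class$ has a smaller $W_0^V(\tau)$ for any $V$ and $\tau$.
\item For $0<N<\Nmax$ and $V_N(\tau)=V(\tau)-V(\tau-\sqrt{2N/L})$,
\[
W_N^V\le\phi(N)+\max\{\Gamma E,\Gamma V_N\}.
\]
The right-hand side tends to $\Gamma E$ pointwise as $N\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Items b) and c) settle objectives i) and ii). The start-up bound in item a) equals that in~\cite[Theorem~1b)]{ASHG}.
\end{remark}

\subsection{Square-root accuracy}

For $\phi(N)=C\sqrt{NL}$ with $C\ge2\sqrt2$, define
\begin{equation}\label{eq:rho}
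\rho=\frac{(C^2-8)L}{2},\qquad\kappa=L+\frac\rho4,\qquad\lambda=\frac L2+\frac\rho4,
\end{equation}
so that $\phi(N)=2\sqrt{2\kappa N}=\inf_{T>0}(2N/T+\kappa T)$. If $\Nmax=\infty$, the intervals \eqref{eq:ab} can be replaced by $a_S=d_S-\lambda S$ and $b_S=d_S+\lambda S$. This gives
\begin{equation}\label{eq:simple}
z(t)=\inf_{0<S\le t}\max\Big\{d_S+\lambda S,\ \sup_{S\le T\le t}(d_T-\lambda T)\Big\}.
\end{equation}
To describe the performance of this version under noise, let
\[
A_N(\tau)=\inf_{T>0}\Big(\frac{2N}{T}+\kappa T+m_\tau(T)\Big).
\]

\begin{theorem}\label{thm:sqrt}
Let $\phi(N)=C\sqrt{NL}$ with $C\ge2\sqrt2$, $\Nmax=\infty$, and $\gamma\in(L,\infty]$. Then:
\begin{enumerate}[a)]
\item $E(\tau)=\sup_{T>0}\big(m_\tau(T)-\rho T/4\big)$ for every overload.
\item The differentiator \eqref{eq:simple}, \eqref{eq:filter} belongs to $\Class$. For all $V$ and $N$, it satisfies $W_0^V=\Gamma E$ and $W_N^V\le\Gamma\max\{A_N,B_N\}$.
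\item Let $\gamma\ge L+\rho/2$. If $\Diff\in\Class$ satisfies $W_0^V=\Gamma E$ for all $V$, then $W_N^V\ge\Gamma\max\{A_N,B_N\}$ for all $V$ and $N$.
\end{enumerate}
\end{theorem}

For $\gamma\ge L+\rho/2$, this differentiator therefore has the least worst-case error at every noise amplitude among all those that meet objective i).

\subsection{Recovery from impacts}

\begin{corollary}\label{cor:impact}
Let $\phi(N)=C\sqrt{NL}$ on $[0,\Nmax)$ with $C\ge2\sqrt2$, let $\gamma\in(L,\infty]$, and let $V$ be an impact of size $J$.
\begin{enumerate}[a)]
\item Suppose that $\Nmax=\infty$ or $J\le(2\rho/C)\sqrt{\Nmax/L}$. The least value of $W_0^V(\tau)$ in $\Class$, for $\tau>0$, is
\[
\max\big\{0,\ J-\sqrt{\rho J\tau},\ J-(\gamma-L)\tau\big\},
\]
and the least recovery time is \eqref{eq:law}.
\item If $C=2\sqrt2$ and $\Nmax<\infty$, the least recovery time is $\max\{\sqrt{2\Nmax/L},\,J/(\gamma-L)\}$.
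\item With noise amplitude $N<\Nmax$, the differentiator of Theorem~\ref{thm:main} satisfies $W_N^V(\tau)\le C\sqrt{NL}$ once $\tau$ exceeds the least recovery time by more than $\sqrt{2N/L}$.
\end{enumerate}
\end{corollary}

For $C=2\sqrt2$ and $\Nmax=\infty$, the least worst-case error thus remains $J$ forever. For finite $\Nmax$, a conservative choice of $\Nmax$ costs recovery time, whatever the algorithm.

\begin{remark}[Repeated impacts]
Let $\Nmax=\gamma=\infty$ and $\rho>0$, and let impacts of size $J$ recur with period $P$. Then $V(\tau)-V(\tau-s)$ is at most $Js/P+J$, and at least $Js/P-J$ for $s\le\tau$. By Theorem~\ref{thm:sqrt}a), $E$ is bounded if and only if $P\ge2J/\rho$. For $J/\rho<P<2J/\rho$, an isolated impact can be cleared within one period. Nevertheless, the worst-case error of every differentiator with accuracy $\phi$ grows without bound.
\end{remark}

\section{Sample-based implementation}\label{sec:samp}

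Suppose that only $u_k=u(k\Delta)$ is available, with sampling time $\Delta>0$. Choose a window length $\overline k\ge1$. For $k\ge1$ and $j\in I=\{1,\dots,\min\{k,\overline k\}\}$, set
\begin{subequations}\label{eq:samp}
\begin{align}
a_j&=\frac{u_k-u_{k-j}}{j\Delta}-\lambda(j-1)\Delta,\\
b_j&=\frac{u_k-u_{k-j}}{j\Delta}+\lambda(j-1)\Delta,\\
y_k&=y_{k-1}+\sat_{\gamma\Delta}(z_k-y_{k-1}),
\end{align}
\end{subequations}
where $z_k=\sel_I(a,b)$ and $y_0=0$. One pass through the window, in order of decreasing $j$, computes $z_k$.

\begin{theorem}\label{thm:samp}
Let $C>2\sqrt2$, $L<\gamma<\infty$, and $\nu=\min\{\rho,\gamma-L\}$. Let $N\ge0$ satisfy $S:=\sqrt{2N/\kappa}\le\overline k\Delta$. For each $R$ there is a time $t_2$ with the following property. If $V$ is an impact of size $J$, $\theta>t_2$, $f\in\F_{L,V}^{R,\theta}$, and $u-f\in\EN$, then \eqref{eq:samp} satisfies
\[
|y_k-\dot f(k\Delta)|\le C\sqrt{NL}+\frac{L\Delta}{2}+G(k\Delta-\theta)
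\]
for $k\Delta\ge t_2$. Here $G(\tau)=0$ for $\tau<0$, and $G(\tau)=\big[J-\nu[\tau-S-\Delta]_+\big]_+$ for $\tau\ge0$.
\end{theorem}

\begin{remark}
Without noise, the error is back within $L\Delta/2$, the optimal bound for sampled measurements~\cite{SH23}, at all sampling instants with $\tau\ge J/\nu+\Delta$. The time $J/\nu$ equals \eqref{eq:law}.
\end{remark}

\section{Higher differentiation orders}\label{sec:high}

Now let the output estimate $f^{(n)}$, $n\ge1$. Section~\ref{sec:prel} carries over with $f^{(n)}$ in place of $\dot f$, with $R$ bounding $f(0),\dots,f^{(n)}(0)$, and with
\begin{equation}\label{eq:phin}
\phi(N)=CL^{1/p}N^{1/(n+1)},\quad p=\frac{n+1}{n},\quad\Nmax=\infty.
\end{equation}
Let $C_n$ be the least constant such that
\begin{equation}\label{eq:LK}
|w^{(n)}(0)|\le C_nL^{1/p}N^{1/(n+1)}
\end{equation}
for all $w:(-\infty,0]\to[-N,N]$ with $2L$-Lipschitz $n$th derivative. This is a Landau--Kolmogorov constant for the half-line; it is finite and, by scaling, independent of $L$ and $N$. Such constants determine the optimal accuracy of exact differentiators~\cite{SH26}, and $C_1=2\sqrt2$.

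\begin{theorem}\label{thm:high}
Let $\phi$ be given by \eqref{eq:phin} with $C\ge C_n$.
\begin{enumerate}[a)]
\item For every differentiator with accuracy $\phi$, the recovery time from an impact of size $J$ is at least
\[
\frac{(2\cdot n!)^{1/n}J}{(C^p-C_n^p)L}.
\]
\item There is $c>0$, depending only on $n$, such that for $C_n<C\le C_n+c$ some differentiator with accuracy $\phi$ and $2L$-Lipschitz output has recovery time at most $5cJ/((C-C_n)L)$ for all $J>0$.
\end{enumerate}
\end{theorem}

For $n=1$, the bound in item a) is the second term of \eqref{eq:law}. We do not claim that its constant is sharp for $n\ge2$.

\section{Comparison with existing differentiators}\label{sec:comp}

The super-twisting differentiator with gain $\lambda_2>1$ has a $\lambda_2L$-Lipschitz output, so its recovery time is at least $J/((\lambda_2-1)L)$. Its accuracy constant satisfies $C\ge2\sqrt{\lambda_2+1}$~\cite{See23}, i.e., $\rho\ge2(\lambda_2-1)L$. It therefore needs at least $2J/\rho$, whereas \eqref{eq:simple}, \eqref{eq:filter} with $\gamma\ge L+\rho$ needs $J/\rho$. Alternatively, keeping $\gamma=\lambda_2L$, the proposed differentiator recovers in time $J/((\lambda_2-1)L)$ with the smaller constant $C=\sqrt{2\lambda_2+6}$.

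One might also run the differentiator of~\cite{SH23} with an unlimited window and a bound $L'>L$. It is then exact for that bound, and Lemma~\ref{lem:pair} with $V=0$ gives $C^2L\ge4(L+L')$, i.e., $\rho\ge2(L'-L)$. Its noise estimate is positive whenever $u(t-\sigma)$ deviates from the chord over some $[t-T,t]$ by more than $L'\sigma(T-\sigma)/2$. For $u=Lt^2/2+J[t-\theta]_+$ and $\sigma=t-\theta<T$, this deviation is $\sigma(T-\sigma)(L/2+J/T)$. Hence, for $0<\sigma<2J/(L'-L)$, the output is a backward difference of a strictly convex function and is not exact. The recovery time is thus at least $4J/\rho$.

The impact simulation in~\cite{ASHG} has $L=1$, $J=0.5$, and $\Nmax=0.08$. For $\gamma=1.96$, the time $J/(\gamma-L)\approx0.52$ exceeds $\sqrt{2\Nmax/L}=0.4$, so the Lipschitz constraint hides the cost of optimal accuracy. With $\Nmax=8$, every optimally accurate differentiator has recovery time at least $4$. Raising $C$ from $2.83$ to $3.15$ restores the time $0.52$, even for $\Nmax=\infty$. The super-twisting differentiator with the same Lipschitz constant has $C\ge3.44$.

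\section{Conclusions}\label{sec:concl}

The least noise-free worst-case error of a first-order differentiator after a violation of the second-derivative bound was determined for a given accuracy and Lipschitz constant. One robust differentiator attains it for all violations at once. Optimal accuracy is compatible with fast start-up, but it forces a recovery time of at least $\sqrt{2\Nmax/L}$ after arbitrarily small impacts. For higher orders, the trade-off near optimal accuracy was found up to constant factors, and the sharp constants remain open.

\appendix

\subsection{Auxiliary lemmata}

\begin{lemma}\label{lem:sel}
For every $S\in I$, with $T$ ranging over $I$,
\[
\min\Big\{a_S,\inf_{T\ge S}b_T\Big\}\le\sel_I(a,b)\le\max\Big\{b_S,\sup_{T\ge S}a_T\Big\}.
\]
\end{lemma}
\begin{proof}
The upper bound holds by definition. For $S'\in I$, the quantity $\max\{b_{S'},\sup_{T\ge S'}a_T\}$ is at least $a_S$ if $S'\le S$, and at least $\inf_{T\ge S}b_T$ otherwise.
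\end{proof}

In all our constructions, replacing $u$ by $-u$ replaces $(a,b)$ by $(-b,-a)$. To bound $|z-\dot f|$ over a symmetric signal class, it therefore suffices to bound $b_S-\dot f$ and $a_T-\dot f$, $T\ge S$, from above.

\begin{lemma}\label{lem:filter}
Let $L<\gamma<\infty$, $t_1\ge0$, and let $y$ solve \eqref{eq:filter} for an arbitrary function $z$.
\begin{enumerate}[a)]
\item Suppose that $U(t)+\gamma t$ is nondecreasing and $z\le U$ on $[t_1,\infty)$, and that $y(t_1)\le U(t_1)$. Then $y\le U$ on $[t_1,\infty)$. The same holds with $(-y,-z)$ in place of $(y,z)$.
\item Let $f\in\F_{L,V}^{R,\theta}$ and $|z(t)-\dot f(t)|\le H(t-\theta)$ for $t\ge t_1$, where $H$ is locally bounded and equals a constant $\varepsilon$ on $(-\infty,0)$. If
\[
\theta>t_2:=t_1+\frac{[R+(\gamma+L)t_1-\varepsilon]_+}{\gamma-L},
\]
then $|y(t)-\dot f(t)|\le\Gamma H(t-\theta)$ for $t\ge t_2$.
\end{enumerate}
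\end{lemma}
\begin{proof}
For item a), note that $\bar z(t)\le U(t^-)\le U(t)$ for $t>t_1$. Suppose that $y(t)>U(t)$. Let $t'<t$ be the last time in $[t_1,t]$ with $y(t')+\gamma t'\le U(t)+\gamma t$. For $s\in(t',t]$,
\[
y(s)+\gamma s>U(t)+\gamma t\ge U(s)+\gamma s,
\]
so $y(s)>\bar z(s)$. Then $y(s)+\gamma s$ is constant on $[t',t]$, a contradiction. If $-z\le U$, then $-\bar z(t)\le U(t^-)$, and the argument is the same.

For item b), let $G(t)=\varepsilon+(\gamma-L)(t_2-t)$ on $[t_1,t_2]$ and $G(t)=\Gamma H(t-\theta)$ for $t\ge t_2$. Both formulas give $\varepsilon$ at $t_2$. By the definition of $\Gamma$, the function $G(t)-V(t-\theta)+(\gamma-L)t$ is nondecreasing. By \eqref{eq:class}, so is $\pm\dot f(t)+Lt+V(t-\theta)$. Moreover, $G(t)\ge H(t-\theta)$ and $|y(t_1)-\dot f(t_1)|\le R+(\gamma+L)t_1\le G(t_1)$. Apply item a) with $U=G\pm\dot f$.
\end{proof}

\begin{lemma}\label{lem:pair}
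Let $V$ be an overload, $L'>0$, $M\ge0$, $s\in\RR$, and
\[
\omega=\inf_{T>0}\Big(\frac{2M}{T}+\frac{L+L'}{2}T+m_s(T)\Big).
\]
There is $r_0\le s$ with the following property. For all large $\theta$, the function $g(t)=M-\frac{L'}{2}[t-\theta-r_0]_+^2$ and some $f\in\F_{L,V}^{0,\theta}$ satisfy $|f-g|\le M$ on $[0,\theta+s]$ and
\begin{equation}\label{eq:pair}
\dot f(\theta+\tau)-\dot g(\theta+s)=\omega+L(\tau-s)+V(\tau)-V(s)
\end{equation}
for all $\tau\ge s$.
\end{lemma}
\begin{proof}
The function
\[
v(r)=\omega-(L+L')(s-r)-V(s)+V(r)
\]
is increasing and right-continuous, with $v(s)=\omega\ge0$ and $v(-\infty)=-\infty$. Let $r_0=\min\{r:v(r)\ge0\}$. Then $0\le v(r_0)\le V(r_0)-V(r_0^-)$.

For $\theta>\max\{0,-r_0\}$, let $f=0$ on $[0,\theta+r_0]$ and
\[
\dot f(\theta+r)=v(r_0)+L(r-r_0)+V(r)-V(r_0),\quad r\ge r_0.
\]
This function satisfies \eqref{eq:class}, and $(\dot f-\dot g)(\theta+r)=v(r)$ for $r\ge r_0$, which gives \eqref{eq:pair}. On $[0,\theta+s]$, the difference $f-g$ is nondecreasing and starts at $-M$. It is constant if $r_0=s$. Otherwise, with $T=s-r_0$, its total increase is
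\[
\int_{r_0}^sv=T\Big(\omega-\frac{L+L'}{2}T-m_s(T)\Big)\le2M.\qedhere
\]
\end{proof}

\subsection{Proofs of the results}

For $f\in\F_{L,V}^{R,\theta}$, $u-f\in\EN$, and $\tau=t-\theta$, averaging \eqref{eq:class} over $a\in[t-T,t]$ with $b=t$ gives
\begin{equation}\label{eq:fd}
|d_T-\dot f(t)|\le\frac{2N}{T}+\frac{LT}{2}+m_\tau(T),\quad0<T\le t.
\end{equation}
The index $\tau$ is omitted where it is fixed.

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
Fix $M<\Nmax$ and $s\le\tau$, with $s=\tau$ if $\gamma=\infty$. Apply Lemma~\ref{lem:pair} with $L'=L$ and amplitude $N+M$. Choose an input $u$ that is within $N$ of $f$ everywhere and within $M$ of $g$ on $[0,\theta+s]$. Since $g\in\F_L^{N+M}$, accuracy and causality give $y(\theta+s)\le\dot g(\theta+s)+\phi(M)$ for large $\theta$. By \eqref{eq:pair} and the Lipschitz bound, $(\dot f-y)(\theta+\tau)$ is at least
\[
\omega_s(N+M)-\phi(M)+V(\tau)-V(s)-(\gamma-L)(\tau-s),
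\]
where the last term is absent for $s=\tau$. Take the supremum over $M$ and $s$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $0<N<\Nmax$ and $t\ge S:=\sqrt{2N/L}$. Then $2N/S=LS$ and $2LS\le\phi(N)$. With $K=\max\{E(\tau),V_N(\tau)\}$, we first show that
\begin{equation}\label{eq:zbound}
|z(t)-\dot f(t)|\le\phi(N)+K.
\end{equation}
For $T\le S$ we have $m(T)\le K$, so \eqref{eq:fd} gives $b_S-\dot f\le\phi(N)+K$. Now let $S'\in I$, $S'\ge S$, and $M=LS'^2/2$. By \eqref{eq:fd},
\begin{equation}\label{eq:abound}
a_{S'}-\dot f\le\frac{2(N+M)}{T}+LT+m(T)-\phi(M)
\end{equation}
for all $T\in(0,S']$. The expression minimized in \eqref{eq:omega} is increasing for $T\ge S'$ and diverges as $T\to0$. It thus has a minimizer $T_M\le S'$.

If $T_M\ge S$, taking $T=T_M$ bounds \eqref{eq:abound} by $LS+E(\tau)$. If $T_M<S$, then
\begin{align*}
2M+Sm(S)&\le2M+T_Mm(T_M)+(S-T_M)K\\
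&\le T_M\,\omega(M)+(S-T_M)K\\
&\le S\big(\phi(M)+K\big),
\end{align*}
and taking $T=S$ bounds \eqref{eq:abound} by $2LS+K$. Lemma~\ref{lem:sel} now yields \eqref{eq:zbound}.

For $\gamma=\infty$, this is the bound in item c). For finite $\gamma$, apply Lemma~\ref{lem:filter}b) with $H=\phi(N)+\max\{E,V_N\}$, $t_1=S$, and $\varepsilon=\phi(N)\ge2LS$. Then $t_2\le2S+R/(\gamma-L)$. The case $V=0$ gives item a) for $N>0$, and letting $N\to0$ gives it for $N=0$.

For finite $\gamma$, the definition of $\Gamma$ and $E\ge0$ imply
\begin{align*}
\Gamma V_N(\tau)&=\sup_{s\le\tau}\big(V(\tau)-V(s-S)-(\gamma-L)(\tau-s)\big)\\
&\le\Gamma E(\tau)+(\gamma-L)S.
\end{align*}
For $\gamma=\infty$, \eqref{eq:Ebounds} gives $\lim_{N\to0}V_N\le E$. This proves the limit in item c). Since $W_0^V\le W_N^V$, it follows that $W_0^V\le\Gamma E$. Proposition~\ref{prop:lower} completes item b).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sqrt}]
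The function $Q(T)=Tm(T)$ is convex, being the integral of a nondecreasing function. Hence $h(x)=L/x+xQ(1/x)=L/x+m(1/x)$ is convex and decreasing for $x>0$. Given $T>0$, let $-2M_T\le0$ be a subgradient of $h$ at $1/T$. Then $1/T$ minimizes $2M_Tx+h(x)$, i.e.,
\begin{equation}\label{eq:dual}
\omega(M_T)=\frac{2M_T}{T}+LT+m(T).
\end{equation}

For item a), \eqref{eq:dual} gives
\[
m(T)-\frac{\rho T}{4}=\omega(M_T)-\Big(\frac{2M_T}{T}+\kappa T\Big)\le E(\tau).
\]
Conversely, for $M>0$, taking $T=\sqrt{2M/\kappa}$ in \eqref{eq:omega} gives $\omega(M)-\phi(M)\le m(T)-\rho T/4$. For $M=0$, let $T\to0$.

For item b), let $N>0$ and $t\ge\sqrt{2N/L}$. The infimum defining $A_N$ is attained at some $S\le\sqrt{2N/\kappa}\le t$. By \eqref{eq:fd}, $b_S-\dot f\le A_N$. For $T\in[S,t]$, \eqref{eq:fd} and \eqref{eq:dual} give
\[
a_T-\dot f\le\omega(M_T)+\frac{2(N-M_T)}{T}-\kappa T.
\]
If $M_T\ge N$, this is at most $\omega(M_T)-\phi(M_T-N)\le B_N$. Otherwise, it is at most
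\[
\frac{2M_T}{S}+LS+m(S)+\frac{2(N-M_T)}{S}\le A_N.
\]
Thus $|z-\dot f|\le\max\{A_N,B_N\}$ by Lemma~\ref{lem:sel}. For $N=0$ and any $t>0$, let $S\to0$ in Lemma~\ref{lem:sel}. Then \eqref{eq:fd}, \eqref{eq:Ebounds}, and item a) give $|z-\dot f|\le E=\max\{A_0,B_0\}$. For $\tau<0$, we have $B_N\le A_N=\phi(N)$ by subadditivity of the square root. Item b) now follows from Lemma~\ref{lem:filter}b) and Proposition~\ref{prop:lower}.

For item c), by Proposition~\ref{prop:lower} it remains to show that $W_N^V\ge\Gamma A_N$. Apply Lemma~\ref{lem:pair} with $M=N$ and $L'=L+\rho/2$, so that $\omega=A_N(s)$. The function $g$ has the overload $V'(r)=\rho[r]_+/2$, with onset $\theta+r_0$. For $V'$, item a) gives $E=0$, and $\gamma-L\ge\rho/2$ gives $\Gamma E=0$. By assumption, $[\Diff g-\dot g](\theta+s)\to0$ as $\theta\to\infty$. On $[0,\theta+s]$, however, $g$ is a measurement of $f$ with noise at most $N$. Conclude with \eqref{eq:pair} as in the proof of Proposition~\ref{prop:lower}.
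\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:impact}]
Here $m_\tau(T)=J[1-\tau/T]_+$ for $\tau\ge0$. If $H$ vanishes on $(-\infty,0)$ and is convex on $[0,\infty)$ with $H(0)=J$, then
\begin{equation}\label{eq:convex}
\Gamma H(\tau)=\max\{H(\tau),J-(\gamma-L)\tau\},\quad\tau>0,
\end{equation}
because a convex function on $[0,\tau]$ is largest at an endpoint.

For item a) with $\Nmax=\infty$, Theorem~\ref{thm:sqrt}a) gives
\begin{equation}\label{eq:Eimpact}
E(\tau)=\sup_{T>0}\Big(m_\tau(T)-\frac{\rho T}{4}\Big)=\big[J-\sqrt{\rho J\tau}\big]_+.
\end{equation}
A finite $\Nmax$ can only decrease $E$, and $E(0)=J$ by \eqref{eq:Ebounds}. For $0<\tau<J/\rho$, let $T=2\sqrt{J\tau/\rho}$ and $M=\kappa T^2/2$. The bound on $J$ ensures $M<\Nmax$. Since $2M-J\tau=LT^2$, we have $\omega_\tau(M)\ge J+2LT$, while $\phi(M)=2\kappa T$. Thus $E(\tau)\ge J-\rho T/2$, and \eqref{eq:Eimpact} remains valid. Now apply \eqref{eq:convex} and Theorem~\ref{thm:main}b).

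For item b), taking $T=\sqrt{2M/L}$ in \eqref{eq:omega} shows that $E(\tau)\le J[1-\tau/\Tmax]_+$. By \eqref{eq:convex}, the stated time suffices. For $0\le\tau<\Tmax$, choose $M$ with $\tau<\sqrt{2M/L}<\Tmax$. The expression in \eqref{eq:omega} then exceeds $\phi(M)$ for every $T$, and its infimum is attained. Hence $E(\tau)>0$. Also $\Gamma E(\tau)\ge J-(\gamma-L)\tau$, so the stated time is necessary.

For item c), $\Gamma V_N$ vanishes for $\tau\ge\sqrt{2N/L}+J/(\gamma-L)$. Every recovery time is at least $J/(\gamma-L)$, so Theorem~\ref{thm:main}c) gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:samp}]
Let $\varepsilon=C\sqrt{NL}+L\Delta/2=2\kappa S+L\Delta/2$ and $j=\max\{1,\lceil S/\Delta\rceil\}$. Then $(j-1)\Delta\le S\le j\Delta$, and $2N/(i\Delta)\le\kappa S$ for $i\ge j$. For $k\ge j$ and $\tau=k\Delta-\theta$, \eqref{eq:fd} gives
\begin{align*}
b_j-\dot f&\le\varepsilon+m_\tau(j\Delta),\\
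a_i-\dot f&\le\varepsilon+m_\tau(i\Delta)-\rho(i-1)\Delta/4,\quad i\ge j.
\end{align*}
For $\tau\le S+\Delta$, we have $m_\tau\le V(\tau)=G(\tau)$. For $\tau>S+\Delta$, we have $m_\tau(i\Delta)=0$ if $i\Delta\le\tau$, which includes $i=j$. For the remaining $i$, $m_\tau(i\Delta)\le m_{\tau-\Delta}((i-1)\Delta)$. By \eqref{eq:Eimpact}, $a_i-\dot f-\varepsilon$ is then at most
\[
\big[J-\sqrt{\rho J(\tau-\Delta)}\big]_+\le[J-\rho(\tau-\Delta)]_+\le G(\tau).
\]
Lemma~\ref{lem:sel} gives $|z_k-\dot f(k\Delta)|\le\varepsilon+G(\tau)$.

The filter satisfies $y_k\le\max\{z_k,y_{k-1}-\gamma\Delta\}$ and the symmetric lower bound. Hence $e_k=|y_k-\dot f(k\Delta)|$ is at most the larger of $\varepsilon+G(\tau)$ and
\[
e_{k-1}-(\gamma-L)\Delta+V(\tau)-V(\tau-\Delta).
\]
Before the impact, $e_j\le R+(\gamma+L)j\Delta$. So $e_k\le\varepsilon$ holds from a sampling instant $t_2$, independent of $J$ and $\theta$, until the impact. At the first sample with $\tau\ge0$, $e_k\le\varepsilon+J=\varepsilon+G(\tau)$. Afterwards, $G$ decreases by at most $(\gamma-L)\Delta$ per step, and the claim follows by induction.
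\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:high}]
We use the standard fact that on an interval of length at least one, the derivatives of $w$ up to order $n$ are bounded by $\|w\|_\infty+\|w^{(n+1)}\|_\infty$ times a constant depending only on $n$.

For item a), it suffices to consider $C>C_n$, since accuracy with $C_n$ implies accuracy with every larger constant. Fix $\tau>0$ and set
\[
D=C^p-C_n^p,\qquad\delta=\frac{J\tau^n}{2\cdot n!},\qquad M=\frac{C_n^p\,\delta}{D}.
\]
Let $w$ be as in \eqref{eq:LK} with amplitude $M$. On $[0,\theta+\tau]$, define
\begin{align*}
f(t)&=\tfrac12w(t-\theta-\tau)+J[t-\theta]_+^n/n!,\\
g(t)&=\delta-\tfrac12w(t-\theta-\tau),
\end{align*}
and continue both with constant $n$th derivative. Their initial values are bounded uniformly in $\theta$. Moreover, $g^{(n)}$ is $L$-Lipschitz, and $|f-g|\le M+\delta$ on $[0,\theta+\tau]$. Reading the input $f$ as a noisy measurement of $g$ gives
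\[
W_0^V(\tau)\ge J+w^{(n)}(0)-\phi(M+\delta).
\]
Take the supremum over $w$ and use $M+\delta=C^p\delta/D$ to obtain
\[
W_0^V(\tau)\ge J-(LD)^{1/p}\delta^{1/(n+1)}.
\]
This is positive for $\tau<(2\cdot n!)^{1/n}J/(LD)$.

For item b), fix $\varepsilon\in(0,1]$. Call $(g,N)$ \emph{admissible} at $t>0$ if the following conditions hold:
\begin{itemize}
\item $0\le2N\le L(\varepsilon t)^{n+1}$ and $|u-g|\le N$ on $[0,t]$;
\item $g$ is a function with $L$-Lipschitz $n$th derivative plus a term $\beta[\,\cdot-t']_+^n/n!$, where $0<t'<t$ and $|\beta|\le\varepsilon L(t-t')$.
\end{itemize}
We claim that two admissible pairs satisfy
\begin{equation}\label{eq:two}
|g_1^{(n)}(t)-g_2^{(n)}(t)|\le(C_n+c\varepsilon)L^{1/p}(N_1+N_2)^{\frac1{n+1}}.
\end{equation}
Here and below, $c,c_1,c_2>0$ depend only on $n$.

The claim is trivial for $N_1+N_2=0$. Otherwise, scale time and amplitude so that $L=N_1+N_2=1$, and shift $t$ to $0$. Then $w=g_1-g_2$ is defined on $[-1/\varepsilon,0]$, with $|w|\le1$. Its $n$th derivative is $2$-Lipschitz apart from at most two jumps $\beta_i$ at times $s_i<0$, with $|\beta_i|\le\varepsilon|s_i|$.

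Fix a function $\psi$ supported in $[-1,0]$ that is smooth on $(-\infty,0)$ and equals $-s^n/n!$ just left of $0$. Then $w_1=w-\sum_i\beta_i\psi(\cdot-s_i)$ has a Lipschitz $n$th derivative and agrees with $w$ near $0$. Since $|\beta_i|\le\varepsilon|s|$ on the support of the $i$th term,
\[
|w_1(s)|\le1+c_1\varepsilon|s|,\qquad|w_1^{(n+1)}(s)|\le2(1+c_1\varepsilon|s|).
\]
All intermediate derivatives of $w_1$ are thus bounded on $[-1/\varepsilon,0]$, uniformly in $\varepsilon$.

Fix a smooth $\chi$ on $[0,\infty)$ with $\chi(0)=1$, $0\le\chi(x)\le1/(1+c_1x)$, and $\chi(x)=0$ for $x\ge1/2$. Extend $w_2(s)=\chi(-\varepsilon s)w_1(s)$ by zero to $(-\infty,0]$. Then $|w_2|\le1$, and Leibniz' rule gives
\[
|w_2^{(n+1)}|\le2+c_2\varepsilon,\qquad|w_2^{(n)}(0)-w^{(n)}(0)|\le c_2\varepsilon.
\]
Applying \eqref{eq:LK} to $w_2$ proves \eqref{eq:two}.

Now set $\varepsilon=(C-C_n)/c$. As in McShane's extension formula~\cite{McS34}, let $z(t)$ be the supremum of $g^{(n)}(t)-\phi(N)$ over all admissible pairs, or $0$ if there are none. By \eqref{eq:two} and subadditivity of $\phi$, every admissible pair satisfies $|z(t)-g^{(n)}(t)|\le\phi(N)$. Thus $z$ has accuracy $\phi$. Without noise, it is exact before an impact and for $\tau\ge\tau_1:=J/(\varepsilon L)$.

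Finally, apply \eqref{eq:filter} with $\gamma=2L$. Lemma~\ref{lem:filter}b), with $f^{(n)}$ in place of $\dot f$, shows that the accuracy is preserved. For large $\theta$, the noise-free error at $\tau_1$ is at most $J+3L\tau_1$. By Lemma~\ref{lem:filter}a), this bound then decreases to zero at rate $L$. The recovery time is therefore at most $4\tau_1+J/L\le5\tau_1$.
\end{proof}

\end{document}
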